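\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Scheduling Vehicle Platoons Without Parametric Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Besa Vial, Devanny, Eppstein, and Goodrich showed that platoons of vehicles, known in advance, can be scheduled with minimum maximum delay in strongly polynomial time, both at a merge of a constant number of lanes and at a crossing of two two-way roads without left turns. We give a simpler proof, with equal or better running times. It uses a single algorithm, which repeatedly asks a dynamic program for a better schedule than the last one. Every improvement permanently rules out a state of the program, so no parametric search is needed. For $n$ platoons, the time is $O(k^2n^2)$ at a $k$-way merge, for every $k$, and $O(n^{10})$ at the two-way crossing. We also slightly shorten their NP-completeness proof for a crossing combined with a merge of arbitrarily many lanes.
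\end{abstract}

\section{Introduction}

At an intersection with no signals, autonomous vehicles need an algorithm to tell them when to cross. If they travel in \emph{platoons} that may not be broken up, then serving them in order of arrival can be a poor choice, because one long platoon can hold up a short one that arrives just after it. Besa Vial, Devanny, Eppstein, and Goodrich~\cite{BDEG} studied the offline problem of minimizing the largest delay of any platoon. Their main result is that this problem has strongly polynomial algorithms for Y merges, for $k$-way merges with $k$ constant, and for two-way crossings.

Their proof gives a decision algorithm for each of the three intersections. It then applies Megiddo's parametric search~\cite{Megiddo}, which simulates the decision algorithm on the unknown optimal delay and resolves each simulated comparison by further runs. In this paper we show that one can instead improve a schedule until no improvement is possible. The reason is that the delay of a schedule can be blamed on one intermediate state that was reached too late. If that state was already reached as early as the current delay bound allows, then no better schedule can use it.

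\subsection{Related Work}

The closest work is~\cite{BDEG}, which builds on a traffic model of Dasler and Mount~\cite{DM}. We take from~\cite{BDEG} the dynamic program that records the earliest time at which a set of platoons can have crossed, and the idea of cutting a schedule where the right of way changes roads. Related dynamic programs were later used by Pei {\it et al.}~\cite{Pei} to minimize the time needed to clear an intersection, by Gafarov and Werner~\cite{GW} for vehicles of equal length and sum objectives, and by Dvo\v{r}\'ak {\it et al.}~\cite{Dvorak} for one machine with time windows and precedence constraints of bounded width.

Two of our other ingredients are classical. Repeatedly computing a best path and forbidding its bottleneck is a standard method for bicriterion path problems (e.g., see~\cite{Hansen,BEH}). There the bottleneck values are fixed in advance, whereas ours depend on the path taken. The exchange that we use for merges is the one behind Jackson's earliest-due-date rule~\cite{Jackson}. Moreover, a merge with one platoon per lane is, up to a shift of time, the problem of minimizing the maximum discrepancy from preferred starting times on one machine. Garey, Tarjan, and Wilfong~\cite{GTW} solved that problem in polynomial time, and Hoogeveen~\cite{Hoogeveen} treated a generalization. We claim no novelty for the use of nearly sorted job orders in that setting. What we add is that such orders respect the lanes and pass through few states.

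\subsection{Our Contributions}

We prove all three algorithmic theorems of~\cite{BDEG}, with the bounds below. Here $n$ is the number of platoons. The terms involving $\log L$ apply to integer inputs, where $L$ is the last release time plus the total length of the platoons.

\begin{center}
\begin{tabular}{lll}
\hline
Intersection & Bound in~\cite{BDEG} & This paper\\
\hline
Y merge & $O(\min(n^2,n\log L))$ & the same (the case $k=2$ below)\\
$k$-way merge & $O(\min(n^{2k},n^k\log L))$, fixed $k$ & $O(\min(k^2n^2,kn\log L))$, any $k$\\
Two-way crossing & $O(\min(n^{12},n^6\log L))$ & $O(\min(n^{10},n^6\log L))$\\
\hline
\end{tabular}
\end{center}

All of these bounds come from one algorithm. The proof is self-contained, and it dispenses with three parts of the earlier argument: the parametric search, the separate greedy algorithm for Y merges, and the prefix-sum formulas for two-way crossings. The second row also answers the question, posed in~\cite{BDEG}, of whether merges can be scheduled in polynomial time when $k$ is part of the input. It may be viewed as an extension of~\cite{GTW} to lanes that hold several platoons.

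The remaining theorem of~\cite{BDEG} is an NP-completeness result. We prove it in Section~\ref{sec:hard}, where the gain is small: the reduction is theirs, with one of its three auxiliary platoons removed.

\section{Definitions}

We use the model of~\cite{BDEG}. An intersection has a set of incoming \emph{lanes}, some pairs of which \emph{conflict}. Each platoon $i\in N=\{1,\dots,n\}$ has a lane, a \emph{release time} $r_i\ge0$, and a \emph{length} $p_i>0$. Its \emph{end time} is $e_i=r_i+p_i$. The platoons on a lane are ordered, with $e_i\le r_j$ whenever $i$ is ahead of~$j$.

A \emph{schedule} gives each platoon a \emph{crossing time} $c_i$. The platoon starts at time $c_i$ and finishes at time $c_i+p_i$. The schedule is \emph{valid} if:
\begin{itemize}
\item $c_i\ge r_i$ for every $i$;
\item $c_j\ge c_i+p_i$ whenever $i$ is ahead of $j$ on a lane;\footnote{The list of conditions in~\cite{BDEG} has the release time of $i$ in place of $c_i$. We follow the accompanying text and proofs, in which platoons on a lane stay disjoint and in order.}
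\item the intervals $(c_i,c_i+p_i)$ and $(c_j,c_j+p_j)$ are disjoint whenever the lanes of $i$ and $j$ conflict.
\end{itemize}
The \emph{delay} of platoon $i$ is $c_i-r_i$, which is also its finishing time minus $e_i$. The delay of a schedule is the largest delay of a platoon, and we seek a valid schedule that minimizes it.

Running times count arithmetic operations and comparisons. We put $L=\max_i r_i+\sum_i p_i$. Bounds involving $\log L$ assume that release times and lengths are integers; the other bounds hold for arbitrary real inputs.

\section{Polynomial-time Algorithms}

Throughout this section the lanes are grouped into \emph{roads}, and two lanes conflict exactly when they belong to different roads. A \emph{$k$-way merge} has $k$ roads with one lane each. The case $k=2$ is the \emph{Y merge}, which also models a crossing of two one-way roads. A \emph{two-way crossing} (without left turns) has two roads with two incoming lanes each.

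\subsection{Repeated improvement}

A \emph{state} is a set of platoons consisting of an initial segment of each lane. For a state $S\ne N$, let $\rho(S)$ be the earliest release time of a platoon outside~$S$. A \emph{phase} $S\to S'$ is a pair of states $S\subsetneq S'$ such that $S'\setminus S$ lies on one road. To \emph{run} this phase from time $t$, we send the platoons of $S'\setminus S$ across, each as early as its release time and the platoons ahead of it in the phase allow, but not before~$t$. The phase \emph{ends} when all of them have finished. The time at which it ends is a nondecreasing function of~$t$.

A \emph{plan} is a sequence of phases $\emptyset=S_0\to S_1\to\dots\to S_m=N$. Put $t_0=\rho(\emptyset)$, run each phase $S_h\to S_{h+1}$ from time $t_h$, and let $t_{h+1}$ be the time at which it ends. This produces a valid schedule, whose delay we call the delay of the plan. An arbitrary valid schedule \emph{follows} the plan if, for each $h$, all platoons in $S_h$ have finished by the time any other platoon starts.

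\begin{lemma}\label{lem:plan}
The delay of a plan equals $\max_{0\le h<m}\bigl(t_h-\rho(S_h)\bigr)$. No valid schedule that follows the plan has smaller delay.
\end{lemma}

\begin{proof}
Call the maximum $\Delta$; the term $h=0$ shows that $\Delta\ge0$. Consider a platoon $j$ sent in phase $S_h\to S_{h+1}$. If it starts at $r_j$ or at $t_h$, its delay is at most $\Delta$. Otherwise it starts directly behind a platoon $i$ of the same lane and phase, and then $c_j-r_j\le(c_i+p_i)-e_i=c_i-r_i$. By induction along each lane, the plan has delay at most~$\Delta$.

Now take any valid schedule that follows the plan, such as the plan's own. We claim that no platoon outside $S_h$ starts before $t_h$. This is clear for $h=0$. If it holds for $h$, then some platoon of $S_{h+1}\setminus S_h$ finishes at $t_{h+1}$ or later, because running a phase sends its platoons as early as possible. So the claim holds for $h+1$. Applying it to a platoon outside $S_h$ released at $\rho(S_h)$, for each $h<m$, shows that the schedule has delay at least~$\Delta$.
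\end{proof}

Let $G$ be a directed graph whose vertices are states and whose arcs are phases. It is acyclic, and its paths from $\emptyset$ to $N$ are plans. We call $G$ \emph{sufficient} if, for every valid schedule, $G$ contains a plan of no greater delay.

A \emph{sweep} of $G$ with bound $d$ computes a time $T(S)$ for each state, in topological order. Say that a state $S\ne N$ is \emph{live} if
\[
T(S)<\rho(S)+d.
\]
The sweep sets $T(\emptyset)=\rho(\emptyset)$ and, for every other state $S'$,
\[
T(S')=\min\bigl\{\text{end of $S\to S'$ when run from time $T(S)$}\ :\ S\to S'\text{ in }G,\ S\text{ live}\bigr\},
\]
where an empty minimum is $\infty$. The sweep \emph{succeeds} if $T(N)<\infty$. It then returns the plan obtained by tracing minimizing arcs back from~$N$.

\begin{lemma}\label{lem:improve}
If $G$ is sufficient, has $V$ states, and can be swept in time $D\ge n$, then a minimum-delay schedule can be found in time $O(D\min(V,\log L))$.
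\end{lemma}

\begin{proof}
Along a returned plan we have $t_h=T(S_h)$, and all states before $N$ are live. By Lemma~\ref{lem:plan}, its delay is less than $d$. Conversely, along any plan in $G$ of delay less than $d$, induction gives $T(S_h)\le t_h$: this inequality makes $S_h$ live, by Lemma~\ref{lem:plan}, and so implies $T(S_{h+1})\le t_{h+1}$. Thus a sweep succeeds exactly when $G$ has a plan of delay less than~$d$. In particular it succeeds for $d=L$. Indeed, in a plan every platoon starts at some release time or when another platoon finishes, so all have finished by time~$L$.

Begin with $d=L$. After each successful sweep, replace $d$ by the delay of the returned plan and sweep again. When a sweep fails, the last plan returned is optimal, since $G$ is sufficient.

To count the sweeps, observe that lowering $d$ cannot decrease any $T(S)$ or make a new state live, by induction in topological order. The delay of a returned plan is $T(S)-\rho(S)$ for one of its live states $S$. Once $d$ is lowered to this value, $S$ is no longer live. Hence the set of live states shrinks after every success, and there are at most $V+1$ sweeps.

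For integer inputs every plan has integer delay. If $\log L<V$, we instead use binary search to find the least $d\in\{1,\dots,L\}$ whose sweep succeeds, and take the plan that it returns.
\end{proof}

\subsection{Y merges and multiway merges}

For constant $k$, applying Lemma~\ref{lem:improve} to all $O(n^k)$ states, with one platoon per phase, already gives the bound $O(\min(n^{2k},n^k\log L))$. A much smaller graph is sufficient, however.

Number the platoons so that $e_1\le\dots\le e_n$. This numbering agrees with the order on each lane. The \emph{merge graph} has the vertices $S_{0,0}=\emptyset$ and
\[
S_{i,j}=\{1,\dots,i-1\}\cup\{j\}\qquad\text{for all $1\le i\le j\le n$ with $r_j<e_i$.}
\]
These are states, since a platoon $h$ ahead of $j$ on its lane has $e_h\le r_j<e_i$, and so $h<i$. For each $S_{i,j}\ne\emptyset$ there is an arc $S_{i-1,i-1}\to S_{i,j}$, which sends platoon $j$. If $i<j$, there is also an arc $S_{i,j}\to S_{i+1,j}$, which sends platoon~$i$.

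For fixed $i$, each admissible $j$ satisfies $e_i\in(r_j,e_j]$, and at most one platoon per lane does so. The merge graph therefore has at most $kn+1$ states and $2kn$ arcs.

\begin{lemma}\label{lem:merge}
For a $k$-way merge, the merge graph is sufficient.
\end{lemma}

\begin{proof}
Among the valid schedules whose delay is at most that of a given valid schedule, choose one whose crossing order is lexicographically first. It obeys the following rule.
\begin{quote}
Whenever a platoon $j$ starts, either $j$ is the lowest-numbered remaining platoon $i$, or $i$ has not yet been released.
\end{quote}
Suppose instead that $j\ne i$ and $r_i\le c_j$. Start $i$ at time $c_j$, and postpone by $p_i$ every platoon $h$ with $c_j\le c_h<c_i$. The rearranged platoons occupy disjoint intervals within $[c_j,c_i+p_i]$, and those ahead of $i$ on its lane have already crossed, so the new schedule is valid. A postponed platoon $h$ finishes by $c_i+p_i$ and has $e_h\ge e_i$, so its delay is at most the old delay of~$i$. The new order is lexicographically earlier, a contradiction.

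Now suppose that exactly the platoons $1,\dots,i-1$ have crossed, and that $j$ is next. By the rule, $j=i$ or $r_j\le c_j<r_i$, and in either case $r_j<e_i$. Platoon $j$ finishes no earlier than $e_j$, when all of $i,\dots,j-1$ have been released. By the rule, they cross next, in that order. The schedule thus passes through
\[
S_{i-1,i-1}\to S_{i,j}\to S_{i+1,j}\to\dots\to S_{j,j}=\{1,\dots,j\}.
\]
Repeating this argument shows that it follows a plan in the merge graph, and Lemma~\ref{lem:plan} applies.
\end{proof}

\begin{theorem}\label{thm:merge}
For every $k$, an optimal schedule for $n$ platoons at a $k$-way merge can be computed in time $O(\min(k^2n^2,kn\log L))$. For a Y merge, a one-way crossing, or any merge with $k$ constant, this is $O(\min(n^2,n\log L))$. The $\log L$ bounds are for integer inputs.
\end{theorem}

\begin{proof}
Sorting takes time $O(n\log n)$, which is within both bounds because $L\ge n$ for integer inputs. We build the merge graph in time $O(kn)$ by stepping $i$ down from $j$ while $r_j<e_i$, for each~$j$. Each value $\rho(S_{i,j})$ is one of the two smallest release times among platoons $i,\dots,n$, and one backward scan finds these for all~$i$. An arc that sends platoon $h$, run from time $t$, ends at $\max(t,r_h)+p_h$. By Lemma~\ref{lem:merge}, we may therefore apply Lemma~\ref{lem:improve} with $V,D=O(kn)$.
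\end{proof}

\subsection{Two-way crossings}

For a two-way crossing we use the graph of all states and all phases. A state is specified by four counts, one per lane, and a phase changes at most two of them. So there are $O(n^4)$ states, each with $O(n^2)$ outgoing arcs.

\begin{theorem}\label{thm:cross}
An optimal schedule for $n$ platoons at a two-way crossing can be computed in time $O(\min(n^{10},n^6\log L))$, where the $\log L$ bound is for integer inputs.
\end{theorem}

\begin{proof}
List the platoons of a valid schedule by crossing time, and cut the list into maximal groups of consecutive platoons on the same road. Adjacent groups conflict, so each group has finished by the time the next starts. The schedule thus follows the plan whose phases are these groups, and the graph is sufficient by Lemma~\ref{lem:plan}.

When a sweep reaches a state $S$, it reads $\rho(S)$ from the first remaining platoon of each lane. If $S$ is live, it runs the remaining platoons of each lane separately from time $T(S)$ and records their finishing times, in $O(n)$ steps. Each phase out of $S$ ends at the maximum of at most two recorded times, so it takes constant time to update the value of $T$ at its head. Lemma~\ref{lem:improve} now applies with $V=O(n^4)$ and $D=O(n^6)$.
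\end{proof}

\section{Hardness}\label{sec:hard}

In the MULTI-CROSS problem of~\cite{BDEG}, there are pairwise conflicting lanes $m_1,\dots,m_k$, a lane $b$ that conflicts with all other lanes, and a lane $a$ that conflicts only with~$b$. The input consists of $k$, the platoons, and a bound $d$, with numbers written in binary. The question is whether some valid schedule has delay at most~$d$.

As in~\cite{BDEG}, we reduce from PARTITION, and use a long platoon on $a$ to fix the crossing time of a short platoon on~$b$. That reduction has a third auxiliary platoon to impose a deadline on the merging traffic. We obtain the deadline from the choice of $d$ instead.

\begin{theorem}[Besa Vial {\it et al.}~\cite{BDEG}]
MULTI-CROSS, with $k$ part of the input, is NP-complete.
\end{theorem}

\begin{proof}
The problem is in NP: guess the order in which the platoons start, and send each as early as its release time and the preceding platoons on the same or conflicting lanes allow.

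PARTITION asks whether positive integers $x_1,\dots,x_k$ with even sum $2q$ can be split into two groups of sum $q$, and is NP-complete~\cite{GJ}. Let $M=\max_i x_i$ and $d=2q+1-M$. On each lane $m_i$ put a platoon with release time $q$ and length $x_i$. On $a$ put a platoon $A$ with release time $M$ and length $4q$. On $b$ put a platoon $B$ with release time $2q$ and length~$1$.

Given a partition, send one group during $[q,2q]$, then $B$, and then the other group during $[2q+1,3q+1]$, ordering the groups and their members so that a platoon of length $M$ is last. That platoon starts at $3q+1-M=q+d$, and the other merging platoons start earlier. Start $A$ at $2q+1=M+d$. This schedule is valid and has delay~$d$.

Conversely, take a valid schedule of delay at most $d$. If $A$ preceded $B$, then $B$ would have delay at least $2q+M>d$. So $B$ precedes $A$, which starts by $M+d=2q+1$. Hence $B$ occupies exactly $[2q,2q+1]$. The merging platoons start no earlier than $q$ and finish by $q+d+M=3q+1$. They avoid $B$ and one another and have total length $2q$, so they fill both $[q,2q]$ and $[2q+1,3q+1]$. This gives a partition.
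\end{proof}

\section{Conclusion and Future Work}

Repeated improvement finds optimal offline platoon schedules at merges and two-way crossings, with at most one improvement per state. For merges, $kn+1$ states are enough. For two-way crossings we have kept all $O(n^4)$ states, since the exchange in Lemma~\ref{lem:merge} relies on platoons crossing one at a time. It would be interesting to find a smaller sufficient graph in that case. In addition, the reduction from PARTITION uses large numbers, so it does not decide whether MULTI-CROSS is strongly NP-complete.

{\raggedright
}

\end{document}
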